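\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prbl}{Problem}
\newtheorem{rmk}{Remark}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The exact growth law of worst-bus voltage errors in linear plug-and-play microgrids with heterogeneous units and lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how the voltage error at the worst bus of an Islanded microGrid (ImG) grows with the number $N$ of Distributed Generation Units (DGUs), when load variations are bounded at every bus. We consider any finite library of stable linear time-invariant DGUs, each rated for a finite total inverse inductance of its lines. The RL lines are dynamic, with arbitrary lengths and finitely many $R/L$ ratios. If the library is uniformly stable in the energy norm, as passive libraries are, the worst peak gain over all topologies is $N^{\alpha+o(1)}$. The exponent $\alpha$ is given exactly by local linear inequalities in which the topology does not appear. With no assumption of network stability, the gain is bounded in $N$ if and only if a local maximum principle holds at every frequency. Closed forms are obtained for rotation-invariant units. Finally, no fixed linear controller has bounded gain for all ratings, whereas an explicit Plug-and-Play (PnP) retuning rule meets any prescribed voltage limit in the averaged, unsaturated model.
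\end{abstract}

\section{Introduction}

A PnP control architecture lets DGUs join or leave an ImG after local checks only. Riverso, Sarzo and Ferrari-Trecate \cite{RSF} proposed one for meshed AC networks, in which each unit is tuned from the parameters of its own lines. They based stability on neutral interactions, meaning that coupling terms cancel in a sum of local quadratic functions, and contrasted this with making every unit robust against its neighbours. Voltage quality was assessed with the indexes of \cite{IEEE} by simulating two DGUs.

The stability question has since been studied in depth. There are line-independent designs \cite{TF}, passivity-based designs that account for line dynamics \cite{NF,Strehle}, and frequency-domain certificates for heterogeneous devices \cite{PM,Gorbunov,HL}; see \cite{Huang} for a survey. The quadratic estimates behind such results control the \emph{sum} of the squared errors over the network. Standards limit the error at \emph{each} bus. If all $N$ loads vary by a bounded amount, an energy estimate leaves room for an error of order $\sqrt N$ at one bus. It therefore does not tell whether voltage quality survives an unlimited number of plug-in operations.

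Node-wise bounds that do not depend on the size of a network are known as scalable input-to-state stability. Sufficient conditions of small-gain or diagonal dominance type are given in \cite{BK,XRM}, and per-customer voltage certificates for radial feeders in \cite{PC}. Scaling laws for robustness measures of linear networks are studied in \cite{SM,SRD}. To our knowledge, the literature has neither a necessary and sufficient condition nor the growth rate for heterogeneous units joined by heterogeneous dynamic lines. Such networks do not decompose into the modes of a graph Laplacian.

In this paper we settle both questions for finite libraries of stable linear DGUs with finite line ratings, finitely many cable types, and arbitrary line lengths and topologies. The main result, Theorem~\ref{thm:law}, assumes uniform stability in the energy norm and states that the worst peak gain is $N^{\alpha+o(1)}$. Here $1/\alpha$ is the supremum of the degrees $p$ for which, at every frequency, the interactions can be balanced by local functions homogeneous of degree $p$. Neutral interactions and passivity correspond to $p=2$. Theorem~\ref{thm:bounded} shows that the gain is bounded if and only if, in a suitable norm, the voltage phasor of an undisturbed bus is strictly dominated by those of its neighbours. Thus robustness against coupling, which is not needed for stability, is necessary for a size-independent bound at each bus.

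Several ingredients are classical. The $\ell^p$ spectrum of the Laplacian depends on $p$ on regular trees \cite{FP}, and does not under subexponential growth \cite{BHK}. Testing an equation with $|v|^{p-2}v$ is the basis of $L^p$ dissipativity \cite{LP,CD}. The norm in Theorem~\ref{thm:bounded} is built like those used for the joint spectral radius \cite{RS}. The main new step is Proposition~\ref{prop:cascade}, which turns any failure of a uniform $\ell^p$ estimate into finite networks of unmodified library units that amplify at the matching rate.

Section~\ref{sec:model} presents the model. Section~\ref{sec:main} proves the two theorems and discusses PnP operations. Section~\ref{sec:scen} computes growth rates in two scenarios, and Section~\ref{sec:concl} concludes.

\section{Microgrid model}\label{sec:model}

\subsection{DGUs and lines}

All variables are deviations from a steady state in a $dq$ frame rotating at speed $\omega_0$. As in \cite{RSF}, the filter of a DGU obeys, in complex notation,
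\begin{equation}\label{eq:dgu}
C_t\dot V=-j\omega_0C_tV+n_tI_t+I,\qquad L_t\dot I_t=-(R_t+j\omega_0L_t)I_t-n_tV+u .
\end{equation}
Here $V$ is the bus voltage, $u$ the converter voltage, $n_t$ the transformer ratio and $I$ the net current entering the bus from loads and lines. A finite-dimensional linear time-invariant controller computes $u$ from $V$, $I_t$ and possibly $I$. We call the closed loop a \emph{type} $k$ and write
\[
\dot x=A_kx+B_kI,\qquad V=C_kx,\qquad Z_k(s)=C_k(s-A_k)^{-1}B_k=\frac{1}{C_ts}+O(s^{-2}).
\]
Scalars stand for multiples of the identity where needed.

The controller may treat the $d$ and $q$ axes differently. Signals are then vectors in $\Rset^2$, and $j$ in \eqref{eq:dgu} is replaced by the rotation $J$ through $\pi/2$. We set $m=2$ in this general case. If all controllers are complex-linear, we call the units \emph{rotation-invariant}, keep the complex notation, and set $m=1$, $J=j$. In both cases phasors belong to $\Cset^m$, with Euclidean norm $|\cdot|$ and $\ip ab=a^*b$.

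A line $e$ from bus $i$ to bus $l$ has \emph{weight} $w_e=1/L_e$ and \emph{ratio} $\rho_e=R_e/L_e$. The cable type fixes the ratio, and the length then fixes the weight. The line current is $w_e\iota_e$, where
\[
\dot\iota_e=-(\rho_e+\omega_0J)\iota_e+V_i-V_l .
\]
We put $y_\rho(s)=(s+\rho+\omega_0J)^{-1}$. No quasi-stationary approximation is made.

\begin{assum}\label{ass:lib}
The library has finitely many types. Each $A_k$ is Hurwitz and each type has a rating $D_k\in(0,\infty)$. Line ratios belong to a finite nonempty set $\RR\subset(0,\infty)$.
\end{assum}

Assumption~\ref{ass:lib} is in force for every library below.

\subsection{Microgrids composed of $N$ DGUs}

\begin{defn}
A network is a finite undirected graph, possibly with parallel lines, with a type $k(i)$ at each bus and a pair $(w_e,\rho_e)\in(0,\infty)\times\RR$ on each line. It is \emph{admissible} if $\sum_{e\ni i}w_e\le D_{k(i)}$ at every bus $i$.
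\end{defn}

The rating is the total line strength for which a tuning is approved, and retuning a DGU amounts to changing its type. The current $I_i$ is an unknown load variation $d_i$ minus the line currents leaving bus $i$.

Let $Y(s)$ be the admittance matrix of the lines, $Z=\diag(Z_{k(i)})$ and $H=1+ZY$. At a fixed $s=j\omega$,
\begin{equation}\label{eq:H}
(Hv)_i=v_i+\sum_{e=\{i,l\}}w_e\Phi_{k(i),\rho_e}(v_i-v_l),\qquad \Phi_{k,\rho}=Z_k(j\omega)\,y_\rho(j\omega).
\end{equation}
The transfer matrix $G$ from $d$ to $V$ satisfies
\begin{equation}\label{eq:G}
G=H^{-1}Z,\qquad H^{-1}=1-GY .
\end{equation}
We use $\|v\|_p=(\sum_i|v_i|^p)^{1/p}$, $\|v\|_\infty=\max_i|v_i|$ and the induced norms. For all admissible networks and all $p$ one has $\|Y(j\omega)\|_p\le 2D_{\max}/\rho_{\min}$. The letter $c$ denotes positive constants independent of the size of the network.

The \emph{peak gain} of an asymptotically stable network is the supremum of $|V_i(t)|$ over buses, times and loads with $\|d(t)\|_\infty\le1$, from zero initial state. For other networks it is infinite. Let $\Gamma_N$ be its supremum over admissible networks with at most $N$ buses. Let $\Gamma_N(\omega)$ be the supremum of $\|G(j\omega)\|_\infty$ over the same networks. This second index measures the worst voltage harmonic, or the worst imbalance if $\omega=-2\omega_0$. Applying the real and imaginary parts of a sinusoidal load gives $\Gamma_N(\omega)\le2\Gamma_N$.

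\begin{prbl}
From the library alone, find the growth rate of $\Gamma_N$ and characterize when $\Gamma_N$ is bounded.
\end{prbl}

\subsection{Networks with repeated units}\label{sec:mass}

We will describe large networks through \emph{aggregated} ones. In these, node $i$ has a type and a mass $M_i>0$, and line weights $W_e$ satisfy $\sum_{e\ni i}W_e\le D_{k(i)}M_i$. The operator $H$ is \eqref{eq:H} with $W_e/M_i$ in place of $w_e$, and $\|v\|_p^p=\sum_iM_i|v_i|^p$.

An aggregated network with integer masses is realized as follows. Replace node $i$ by $M_i$ buses of its type, identified with equal subintervals of $[0,1]$. For each line $e=\{i,l\}$, join a bus of node $i$ to a bus of node $l$ with ratio $\rho_e$ and with weight $W_e$ times the length of their overlap, if this is positive. Each bus of node $i$ receives total weight $W_e/M_i$. The result is admissible, and on vectors that are constant on each group it has the same $H$ and the same norms. Multiplying all masses and weights by a common factor does not change $H$, so rational masses suffice.

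\section{Plug-and-Play voltage bounds}\label{sec:main}

\subsection{Uniform stability}

Let $K_p(\omega)$ be the supremum of $\|H(j\omega)^{-1}\|_p$ over all admissible networks, with $K_p(\omega)=\infty$ if some $H(j\omega)$ is singular. We give the network state the norm $(\sum_i|x_i|^p+\sum_ew_e|\iota_e|^p)^{1/p}$, read as the largest of the $|x_i|$ and $|\iota_e|$ if $p=\infty$. The state matrix is denoted by $\mathbf A$.

\begin{lem}\label{lem:time}
Let $2\le p\le\infty$ and $K_p(\omega)<\infty$ for all $\omega\in\Rset$. There are $c,\eta>0$ such that $\|e^{\mathbf At}\|_p\le ce^{-\eta t}$ for all admissible networks and $t\ge0$. In particular, $\Gamma_N=O(N^{1/p})$.
\end{lem}

\begin{proof}
Uniformly over networks, $H(j\omega)$ is continuous in $\omega$ and tends to $1$ as $|\omega|\to\infty$. Neumann series and compactness give $\sup_\omega K_p(\omega)<\infty$. H\"older's inequality and the ratings give a uniform bound $\|\mathbf A\|_p\le c_0$. Eliminating $x$ and $\iota$ through $(j\omega-A_k)^{-1}$ and $y_\rho(j\omega)$ reduces the resolvent equation to an equation $HV=r$. Hence $\|(j\omega-\mathbf A)^{-1}\|_p\le c_1$ uniformly.

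Multiplying all weights by $\theta\in(0,1]$ preserves admissibility, so no eigenvalue meets the imaginary axis as $\theta$ varies. At $\theta=0$ the matrix $\mathbf A$ is block triangular and Hurwitz. It is therefore Hurwitz at $\theta=1$.

The resolvent is bounded by $2c_1$ for $|\re s|\le\eta=1/(2c_1)$, and by $1$ for $|s|=c_0+1$. Cauchy's formula on the boundary of $\{\re s\le-\eta,\ |s|\le c_0+1\}$ gives the decay. The last claim follows from $\|V\|_\infty\le\|V\|_p$ and $\|d\|_p\le N^{1/p}\|d\|_\infty$.
\end{proof}

For the growth law we need the following property.

\begin{assum}\label{ass:energy}
$K_2(\omega)<\infty$ for every $\omega\in\Rset$.
\end{assum}

By Lemma~\ref{lem:time} and \eqref{eq:G}, this is equivalent to exponential stability in the energy norm, uniformly over admissible networks.

\begin{rmk}\label{rmk:passive}
A passive library, that is, one with $Z_k(j\omega)+Z_k(j\omega)^*\succeq0$ for all $k$ and $\omega$, satisfies Assumption~\ref{ass:energy} for all ratings. Indeed, for $f=Yv$,
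\[
\re\ip f{Hv}\ge\re\ip fv=\sum_{e=\{i,l\}}w_e\rho_e|y_{\rho_e}(v_i-v_l)|^2\ge\frac{\rho_{\min}}{2D_{\max}}\|f\|_2^2 .
\]
So $f$, and then $v=Hv-Zf$, is bounded by $c\|Hv\|_2$.
\end{rmk}

\subsection{Local certificates and the growth law}

\begin{defn}\label{def:cert}
Let $2\le p<\infty$. A \emph{$p$-certificate at $\omega$} consists of continuous maps $\varphi_k:\Cset^m\to\Cset^m$ and $\pi_k:\Cset^m\to[0,\infty)$, positively homogeneous of degrees $p-1$ and $p$, such that
\begin{subequations}\label{eq:cert}
\begin{align}
\re\ip{\varphi_k(v)}{v}-D_k\pi_k(v)&>0,\label{eq:certa}\\
\re\ip{\varphi_k(a)}{\Phi_{k,\rho}(a-b)}+\re\ip{\varphi_{k'}(b)}{\Phi_{k',\rho}(b-a)}+\pi_k(a)+\pi_{k'}(b)&\ge0\label{eq:certb}
\end{align}
\end{subequations}
for all types $k,k'$, all $\rho\in\RR$ and all $a,b,v\in\Cset^m$ with $v\ne0$.
\end{defn}

Inequality \eqref{eq:certb} says that the interaction across one line is neutral or dissipative, up to a price $\pi$ paid at its ends. Inequality \eqref{eq:certa} says that a DGU can pay this price for its full rating. Both are linear in the unknowns. Define
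\[
\alpha(\omega)=\inf\{1/p:\ \text{a $p$-certificate exists at }\omega\},\qquad \alpha=\sup_{\omega\in\Rset}\alpha(\omega).
\]

\begin{thm}\label{thm:law}
Under Assumptions~\ref{ass:lib} and \ref{ass:energy}, one has $0\le\alpha\le1/2$ and
\[
\lim_{N\to\infty}\frac{\log\Gamma_N}{\log N}=\alpha,\qquad
\lim_{N\to\infty}\frac{\log(1+\Gamma_N(\omega))}{\log N}=\alpha(\omega)\quad\text{for every }\omega .
\]
For each $\alpha'\in(0,\alpha)$, growth at least $cN^{\alpha'}$ occurs on a family of networks with bounded degree and finitely many different lines.
\end{thm}

The proof has two parts. We first show that certificates detect uniform $\ell^p$ estimates exactly.

\begin{prop}\label{prop:dual}
For $2\le p<\infty$, a $p$-certificate exists at $\omega$ if and only if $K_p(\omega)<\infty$.
\end{prop}

\begin{proof}
Given a certificate, sum \eqref{eq:certb} over the lines with weights $w_e$. Then
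\[
\sum_i\re\ip{\varphi_{k(i)}(v_i)}{(Hv)_i}\ge\sum_i\bigl(\re\ip{\varphi_{k(i)}(v_i)}{v_i}-D_{k(i)}\pi_{k(i)}(v_i)\bigr)\ge c\|v\|_p^p ,
\]
and H\"older's inequality gives $K_p(\omega)<\infty$.

Suppose now that there is no certificate. Consider the compact sets
\[
\mathcal X=\{(k,v):|v|=1\},\qquad \mathcal Y=\{(k,a,k',b,\rho):|a|^p+|b|^p=1\}.
\]
Let $\varphi,\pi$ range over all continuous homogeneous maps, with $\pi$ of any sign. The two left-hand sides of \eqref{eq:cert} and $\pi$ itself define a linear space of continuous functions on $\mathcal X\sqcup\mathcal Y\sqcup\mathcal X$. It contains no strictly positive function. By the Hahn--Banach theorem it is annihilated by a nonzero nonnegative measure.

Let $\nu$ be the first component of this measure. Let $\mu$ be the second plus its image under the exchange of $(k,a)$ and $(k',b)$. Then
\begin{equation}\label{eq:meas}
\int\re\ip{\varphi_k(v)}v\,d\nu+\int\re\ip{\varphi_k(a)}{\Phi_{k,\rho}(a-b)}\,d\mu=0,\qquad
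\int\pi_k(a)\,d\mu\le\int D_k\pi_k(v)\,d\nu
\end{equation}
for all $\varphi$ and all $\pi\ge0$. These are relations between measures on $\mathcal X$, so they extend to homogeneous maps that are bounded and Borel on $\mathcal X$. Also $\nu\neq0$, since otherwise the choice $\varphi=0$, $\pi=|v|^p$ would force all three components to vanish.

Next we spread these measures over all amplitudes. Let $\hat\nu$ and $\hat\mu$ be the images of $\nu\otimes t^{-p-1}dt$ and $\mu\otimes t^{-p-1}dt$, $t>0$, under multiplication of $v$, respectively $(a,b)$, by $t$. Fix $\tau>0$ and let $\CC$ be a Borel subset of the shell $\{(k,v):1\le|v|\le e^\tau\}$. Use in \eqref{eq:meas} the maps
\[
\varphi_k(v)=z\int_0^\infty 1_\CC(k,tv)\,t^{-p}dt\quad(z\in\Cset^m),\qquad \pi_k(v)=\int_0^\infty 1_\CC(k,tv)\,t^{-p-1}dt .
\]
We obtain
\begin{equation}\label{eq:cell}
\int_\CC v\,d\hat\nu+\int_{(k,a)\in\CC}\Phi_{k,\rho}(a-b)\,d\hat\mu=0,\qquad
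\hat\mu\{(k,a)\in\CC\}\le\int_\CC D_k\,d\hat\nu .
\end{equation}

Partition the shell into finitely many cells, each with a single type and diameter at most $1$. Each cell $\CC$ with $\hat\nu(\CC)>0$ becomes a node of that mass, whose voltage $u_\CC$ is any point of $\CC$. Join distinct cells $\CC,\CC'$, for each $\rho$, with weight equal to the $\hat\mu$-measure of $\CC\times\CC'\times\{\rho\}$. In the same way, attach the part of $\hat\mu$ with $b=0$ to one extra node of large mass $Q$ and voltage $0$. Discard the set $\mathcal E$ where $a$ is in the shell and $b\neq0$ is outside it. By \eqref{eq:cell} this is an aggregated network, and
\[
\hat\nu(\CC)\,|(Hu)_\CC|\le c\,\hat\nu(\CC)+c\int_{\mathcal E\cap\{(k,a)\in\CC\}}|a-b|\,d\hat\mu ,
\]
with $c$ independent of $\tau$.

The shell has mass at most $\nu(\mathcal X)/p$. For fixed $\tau$, the extra node contributes $O(Q^{1-p})$ to $\|Hu\|_p^p$, which is below $1$ for large $Q$. H\"older's inequality and the second relation in \eqref{eq:cell} give
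\[
\|Hu\|_p^p\le c+c\int_{\mathcal E}|a-b|^pd\hat\mu\le c+c\int_{a,b\ne0}\min\Bigl\{\tau,\Bigl|\log\frac{|a|}{|b|}\Bigr|\Bigr\}d\mu=o(\tau)
\]
as $\tau\to\infty$, by dominated convergence. On the other hand $\|u\|_p^p\ge2^{-p}\nu(\mathcal X)\tau$. Increase the masses slightly to rational values and apply Section~\ref{sec:mass}. This shows $K_p(\omega)=\infty$.
\end{proof}

\begin{rmk}\label{rmk:scalar}
Averaging $e^{-j\theta}\varphi_k(e^{j\theta}v)$ and $\pi_k(e^{j\theta}v)$ over $\theta$ preserves \eqref{eq:cert}. For $m=1$ a certificate therefore reduces to numbers $\gamma_k\in\Cset$ and $\pi_k\ge0$ such that, with $\psi(v)=|v|^{p-2}\bar v$,
\begin{equation}\label{eq:scalar}
\re\gamma_k>D_k\pi_k,\qquad
\re\bigl[y_\rho(a-b)\bigl(\gamma_kZ_k\psi(a)-\gamma_{k'}Z_{k'}\psi(b)\bigr)\bigr]+\pi_k|a|^p+\pi_{k'}|b|^p\ge0 .
\end{equation}
This is a convex feasibility problem with three real unknowns per type.
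\end{rmk}

\subsection{Construction of amplifying microgrids}

The networks just built have large $\|H^{-1}\|_p$, but nothing yet relates their $\ell^\infty$ gain to their size. We now use such a network as one stage of a self-similar cascade. Two classical results are needed.

\begin{itemize}
\item \emph{Marcinkiewicz interpolation for restricted weak type} \cite[Theorem~1.4.19]{Grafakos}. Let $1<p_0<p<p_1<\infty$ and $1/p=(1-\theta)/p_0+\theta/p_1$. Suppose a matrix $F$ satisfies $|\sum_{i\in T,l\in S}F_{il}|\le\Lambda_n|S|^{1/p_n}|T|^{1-1/p_n}$ for all sets $S,T$ and $n=0,1$. Then $\|F\|_p\le c\Lambda_0^{1-\theta}\Lambda_1^\theta$, where $c$ depends only on the exponents. We apply this to each entry of the $m\times m$ blocks.
\item \emph{Burnside's theorem} \cite{RR}. If a family of complex square matrices, not all zero, has no nontrivial common invariant subspace, then its nonempty products span all matrices.
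\end{itemize}

\begin{prop}\label{prop:cascade}
Let $2<p<p'<\infty$, $K_2(\omega)<\infty$ and $K_p(\omega)=\infty$. Then $\Gamma_N(\omega)\ge cN^{1/p'}$ for all large $N$. The bound is achieved by networks with bounded degree and finitely many different lines.
\end{prop}

\begin{proof}
By \eqref{eq:G} it suffices to bound $\|H^{-1}\|_\infty$ from below. We use only the form \eqref{eq:H}, for arbitrary matrices $\Phi_{k,\rho}$.

\emph{Step 1: reduction.} Suppose $m=2$ and the $\Phi_{k,\rho}$ have a common eigenvector. After a unitary change of basis, $H$ is block triangular, with two diagonal blocks of the form \eqref{eq:H} with scalar coefficients and a uniformly bounded off-diagonal block. The inverses of the diagonal blocks are blocks of $H^{-1}$. Both are uniformly bounded on $\ell^2$, and at least one is not uniformly bounded on $\ell^p$. It suffices to treat that one. The coefficients cannot all vanish, since $K_p(\omega)=\infty$. By Burnside's theorem we may thus assume that nonempty products of the $\Phi_{k,\rho}$ span $\Cset^{m\times m}$.

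\emph{Step 2: one stage.} Let $\kappa\to0$ through positive rationals. In Steps 2 and 3, constants do not depend on $\kappa$. Choose an admissible network and a vector $v\neq0$ with $\|Hv\|_p\le\kappa\|v\|_p$. Multiply its weights by $1-2\kappa|\RR|/D_{\min}$. For each ratio, connect every bus to ground by two lines of weight $\kappa$. The ratings are respected, ground lines included. We call this network the stage.

Its operator $H'$ differs from $H$ by $O(\kappa)$ on $\ell^2$ and $\ell^p$. So $\|H'^{-1}\|_2\le c$ and $\|H'^{-1}\|_p\ge c/\kappa$. Put $F^\rho=H'^{-1}\diag(\Phi_{k(i),\rho})$. Then $H'^{-1}=1-\sum_\rho F^\rho\mathcal L_\rho$, where the grounded Laplacian $\mathcal L_\rho$ of the lines with ratio $\rho$ has norm at most $2D_{\max}$. Hence $\|F^{\rho_*}\|_p\ge c/\kappa$ for some $\rho_*$.

For nonempty sets of buses $P,P'$, define the following $m\times m$ matrices, whose bound comes from $\|F^\rho\|_2\le c$:
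\begin{equation}\label{eq:avg}
\bar F^\rho_{PP'}=\frac1{|P|}\sum_{i\in P,\,l\in P'}F^\rho_{il},\qquad \|\bar F^\rho_{PP'}\|\le c\sqrt{|P'|/|P|}.
\end{equation}
Choose $S,T$ maximizing $\Lambda=\|\bar F^{\rho_*}_{TS}\|(|T|/|S|)^{1/p'}$. Interpolation between $2$ and $p'$ gives $1/\kappa\le c\Lambda^\theta$ with $\theta<1$, and hence $\kappa\Lambda\to\infty$. Set $\sigma=|S|/|T|$ and $g=\kappa\|\bar F^{\rho_*}_{TS}\|=\kappa\Lambda\sigma^{1/p'}$. By \eqref{eq:avg}, $g\le c\kappa\sqrt\sigma$. Therefore
\begin{equation}\label{eq:limits}
\sigma\to\infty,\qquad g/\sigma^{1/p'}\to\infty,\qquad g/\sqrt\sigma\to0 .
\end{equation}
Along a subsequence, $\rho_*$ is constant and $\kappa\bar F^{\rho_*}_{TS}/g$ tends to a matrix $X$ of norm $1$.

\emph{Step 3: the cascade.} The matrix $X$ may be nilpotent, so we insert a short chain of nodes between stages. By Step~1 there are pairs $(k_1,\rho_1),\dots,(k_r,\rho_r)$, $r\geq1$, with $\operatorname{tr}(\Phi_{k_r,\rho_r}\cdots\Phi_{k_1,\rho_1}X)\ne0$. Put $\rho_{r+1}=\rho_*$ and consider
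\begin{equation}\label{eq:chain}
\xi_i+\varepsilon\Phi_{k_i,\rho_i}(\xi_i-\xi_{i-1})+\varepsilon_i\Phi_{k_i,\rho_{i+1}}(\xi_i-\xi_{i+1})=0,\qquad i=1,\dots,r .
\end{equation}
If all $\varepsilon_i=\varepsilon$ are small and $\xi_{r+1}=0$, a Neumann series gives a unique solution for each $\xi_0$. It satisfies $\xi_r=U\xi_0$, where $U=\varepsilon^r(\Phi_{k_r,\rho_r}\cdots\Phi_{k_1,\rho_1}+O(\varepsilon))$. Fix a rational $\varepsilon\le D_{\min}/2$ so small that this holds and $\operatorname{tr}(UX)\ne0$. Then $UX$ has an eigenvalue $\zeta_0\ne0$.

Let $q=\lceil\sigma\rceil$. We build an aggregated network with levels $n\in\mathbb Z$.
\begin{itemize}
\item Level $n$ contains the stage, with all masses and weights multiplied by $q^n$, and $r$ chain nodes of types $k_1,\dots,k_r$ and mass $q^n\kappa|T|/\varepsilon$.
\item Chain nodes $i-1$ and $i$, for $2\le i\le r$, are joined with weight $q^n\kappa|T|$ and ratio $\rho_i$.
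\item At each bus of $T$, one ground line of ratio $\rho_1$ is rerouted to chain node $1$ of level $n$.
\item At each bus of $S$, another ground line, of ratio $\rho_*$, is rerouted to chain node $r$ of level $n+1$.
\end{itemize}
Chain nodes carry weight at most $2\varepsilon$ per unit mass, so all ratings hold.

We look for a solution of $Hu=0$ equal to $\lambda^{-n}(v,\xi_1,\dots,\xi_r)$ on level $n$. The stage equations give
\[
v=\kappa F^{\rho_1}1_T\,\xi_1+\kappa\lambda^{-1}F^{\rho_*}1_S\,\xi_r .
\]
The chain equations are \eqref{eq:chain}, with $\varepsilon_i=\varepsilon$ for $i<r$ and $\varepsilon_r=\varepsilon\sigma/q$. In them, $\xi_0$ is the mean of $v$ on $T$ and $\xi_{r+1}$ is $\lambda$ times its mean on $S$:
\[
\xi_0=\kappa\bar F^{\rho_1}_{TT}\xi_1+\kappa\lambda^{-1}\bar F^{\rho_*}_{TS}\xi_r,\qquad
\xi_{r+1}=\kappa\lambda\bar F^{\rho_1}_{ST}\xi_1+\kappa\bar F^{\rho_*}_{SS}\xi_r .
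\]
Write $\lambda=g\zeta$. By \eqref{eq:avg} and \eqref{eq:limits}, these relations tend to $\xi_0=X\xi_r/\zeta$ and $\xi_{r+1}=0$, locally uniformly in $\zeta\neq0$, and $\varepsilon_r\to\varepsilon$. The determinant of the limiting system for $\xi_1,\dots,\xi_r$ is a nonzero constant times $\det(1-UX/\zeta)$. It has an isolated zero at $\zeta_0$. By Hurwitz's theorem the actual determinant has an isolated zero tending to $\zeta_0$. In view of \eqref{eq:limits}, we can fix $\kappa$ so that there is a nonzero solution with
\begin{equation}\label{eq:lambda}
q^{1/p'}<|\lambda|<q^{1/2}.
\end{equation}

It remains to remove the ground. Connect the remaining ground lines of level $n$ to a new node, of any type, with mass $Qq^n$. As $Q\to\infty$, the equation of this node tends to the statement that its voltage is zero. By Hurwitz's theorem again, for a large integer $Q$ the ratings hold and there is still a nonzero solution $u$ satisfying \eqref{eq:lambda}.

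\emph{Step 4: truncation.} Keep levels $0,\dots,n$. Multiply masses and weights by a common denominator, independent of $n$, and realize the network as in Section~\ref{sec:mass}. It has at most $cq^n$ buses. At every level the overlap pattern consists of repetitions of the pattern at level $0$, so degrees are bounded and finitely many weights occur.

On this network $Hu=f_0+f_n$, where $f_0$ is supported on level $0$ and does not depend on $n$, while $\|f_n\|_\infty\le c|\lambda|^{-n}$. Thus
\[
\|u-H^{-1}f_n\|_2\le K_2(\omega)\|f_0\|_2=:c_2 .
\]
The $\ell^2$ norm of $u$ on level $h$ is a positive constant times $(\sqrt q/|\lambda|)^h$. By \eqref{eq:lambda} we can fix $h$ so that it exceeds $c_2+1$. For all $n>h$, the vector $H^{-1}f_n$ then has $\ell^2$ norm at least $1$ on level $h$, which has a fixed number of buses. Hence $\|H^{-1}f_n\|_\infty\ge c$ and
\[
\|H^{-1}\|_\infty\ge c|\lambda|^n\ge cq^{n/p'}.
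\]
For given $N$, take the largest $n$ for which the network has at most $N$ buses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
By Assumption~\ref{ass:energy} and Proposition~\ref{prop:dual}, $\alpha(\omega)\le1/2$. By the same proposition and the Riesz--Thorin theorem, $K_p(\omega)$ is finite for $p=2$ and for $\alpha(\omega)<1/p\le1/2$. It is infinite for $0<1/p<\alpha(\omega)$.

If $K_p(\omega)<\infty$, then \eqref{eq:G} gives $\Gamma_N(\omega)\le cN^{1/p}$. Proposition~\ref{prop:cascade} gives the matching lower bound, and the second limit follows. For the first limit, Lemma~\ref{lem:time} gives the upper bound. The lower bound follows from $\Gamma_N\ge\Gamma_N(\omega)/2$ and $\Gamma_N\ge\Gamma_1>0$. The last statement is Proposition~\ref{prop:cascade} at a frequency with $\alpha(\omega)>\alpha'$.
\end{proof}

\subsection{Size-independent bounds}

The value $\alpha=0$ does not by itself exclude slow growth. We now characterize boundedness, without Assumption~\ref{ass:energy}. A \emph{star} of type $k$ is a finite list of lines $(w_n,\rho_n)$ with $\sum_nw_n\le D_k$. For a star we write $E=1+\sum_nw_n\Phi_{k,\rho_n}$. These matrices form a compact set.

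\begin{defn}\label{def:max}
The library obeys the \emph{maximum principle at $\omega$} if there are a norm $\|\cdot\|$ on $\Cset^m$ and $\theta<1$ such that, for every star of every type,
\[
v+\sum_nw_n\Phi_{k,\rho_n}(v-v_n)=0\quad\Longrightarrow\quad\|v\|\le\theta\max_n\|v_n\| .
\]
\end{defn}

\begin{thm}\label{thm:bounded}
Under Assumption~\ref{ass:lib}, the following are equivalent.
\begin{enumerate}[(i)]
\item $\sup_N\Gamma_N<\infty$.
\item The peak gain is uniformly bounded on admissible radial networks (trees).
\item The library obeys the maximum principle at every $\omega\in\Rset$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (iii). Taking $v_n=0$ shows that every $E$ is invertible, and the inverses are bounded by compactness. At bus $i$ of a network, apply the principle to $v_i-E^{-1}(Hv)_i$. This gives $\|v_i\|\le\theta\max_l\|v_l\|+c\|Hv\|_\infty$. Maximizing over $i$ yields $K_\infty(\omega)<\infty$, and Lemma~\ref{lem:time} gives (i). Clearly (i) implies (ii).

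Assume (ii) and fix $\omega$. By \eqref{eq:G}, there is $K$ with $\|v\|_\infty\le K\|Hv\|_\infty$ on all admissible trees. Consider a finite rooted tree in which the lines from each vertex to its children form a star of that vertex's type. Define the \emph{one-way residual} $r_i$ of a vector $v$ by \eqref{eq:H}, omitting the line to the parent.

Starting from the leaves, replace each child subtree by $q$ copies carrying the same voltages. Attach each copy with weight $(1-\eta)w/q$, where $w$ is the original weight and $\eta=D_{\max}/(qD_{\min})$. For large $q$ the resulting tree is admissible. As $q\to\infty$, the entries of $Hv$ tend to the one-way residuals. Hence
\begin{equation}\label{eq:oneway}
|v_{\rm root}|\le K\max_i|r_i| .
\end{equation}
A single star with zero leaf voltages shows that each $E$ is invertible.

Let $\mathcal K$ be the set of root values obtained, over all such trees, with $\max_i|r_i|\le1$. It contains the Euclidean unit ball, is bounded by \eqref{eq:oneway}, and is invariant under multiplication by numbers of modulus one. Its closed convex hull $\mathcal B$ is the unit ball of a norm. Joining trees at a new root shows that
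\[
E^{-1}\Bigl(\sum_nw_n\Phi_{k,\rho_n}v_n+r\Bigr)\in\mathcal K\qquad\text{for }v_n\in\mathcal K,\ |r|\le1 .
\]
The map is affine, so the same holds with $\mathcal B$ in place of $\mathcal K$. The set $\{E^{-1}r:|r|\le1\}$ contains $c\mathcal B$ for some $c\in(0,1)$ independent of the star. So $v=E^{-1}\sum_nw_n\Phi_{k,\rho_n}v_n$ satisfies $v+c\mathcal B\subset\mathcal B$ whenever all $v_n\in\mathcal B$. This means $\|v\|\le1-c$, which is (iii).
\end{proof}

For rotation-invariant units, each type can be tested on its own, and the test also gives the exact worst harmonic.

\begin{cor}\label{cor:scalar}
Let $m=1$. The maximum principle holds at $\omega$ if and only if $|E|>\sum_nw_n|\Phi_{k,\rho_n}|$ for every star of every type. In that case
\begin{equation}\label{eq:exact}
\sup_N\Gamma_N(\omega)=\max_{k,\ \mathrm{stars}}\ \frac{|Z_k(j\omega)|}{|E|-\sum_nw_n|\Phi_{k,\rho_n}|}.
\end{equation}
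If $\RR=\{\rho\}$, the condition reads $\re[Z_k(j\omega)y_\rho(j\omega)]>-1/(2D_k)$ for every $k$.
\end{cor}

\begin{proof}
Every norm on $\Cset$ is a multiple of the modulus. Aligning the phases of the terms $\Phi_{k,\rho_n}v_n$ gives the first claim, with $\theta<1$ by compactness. The inequality $\le$ in \eqref{eq:exact} is the usual diagonal dominance estimate at a bus where $|V_i|$ is largest.

For the reverse inequality, take a maximizing type and star, with $Z_k(j\omega)\ne0$, and use them at all inner vertices of a tree of depth $h$. Give the leaves the same type and zero voltage. With one-way residuals of modulus $|Z_k|$ and aligned phases, the root amplitudes satisfy $a_0=0$ and $|E|a_{h+1}=|Z_k|+a_h\sum_nw_n|\Phi_{k,\rho_n}|$. They converge to the right-hand side of \eqref{eq:exact}. Now pass to admissible trees as in the proof of \eqref{eq:oneway}. The last claim follows from $|1+w\Phi|^2-|w\Phi|^2=1+2w\re\Phi$.
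\end{proof}

\subsection{Plug-and-Play operations}

Retuning after a neighbour is plugged in, as in \cite{RSF}, is known to be unnecessary for stability \cite{TF,NF}. It cannot be avoided if one wants size-independent voltage bounds with no prior limit on line strength.

\begin{prop}\label{prop:fixed}
For every fixed type $k$, one has $\sup_N\Gamma_N=\infty$ if $D_k$ is large enough.
\end{prop}

\begin{proof}
As $\omega\to\infty$, $\Phi_{k,\rho}=-1/(C_t\omega^2)+O(\omega^{-3})$. For one line of weight $w=C_t\omega^2$, the equation in Definition~\ref{def:max} reads $v_1=(1+(w\Phi_{k,\rho})^{-1})v$. This matrix tends to zero. For a large fixed $\omega$, an eigenvector $v$ has $\|v_1\|<\|v\|$ in every norm. The principle thus fails once $D_k\ge w$.
\end{proof}

Conversely, pole placement and a standard small-gain argument give a suitable retuning rule. Let $\bar V$ be the allowed voltage error and let $|d_i(t)|\le\bar d_i$. DGU $i$ chooses
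\begin{equation}\label{eq:Omega}
\Omega_i\ge\max\Biggl\{\omega_0,\ \frac{16\,\bar d_i}{C_{ti}\bar V},\ 4\sqrt{\frac1{C_{ti}}\sum_{e\ni i}\frac1{L_e}\Bigl(1+\frac{|R_e+j\omega_0L_e|}{R_e}\Bigr)}\Biggr\}.
\end{equation}
Dropping the index $i$ and setting $a=3\Omega-j\omega_0$, it applies the state feedback with integrator
\begin{equation}\label{eq:ctrl}
\dot z=-V,\qquad u=(R_t+j\omega_0L_t-aL_t)I_t+n_tV+\frac{L_tC_t}{n_t}\bigl(\Omega^3z-(3\Omega^2-j\omega_0a)V\bigr).
\end{equation}

\begin{prop}\label{prop:design}
With \eqref{eq:Omega} and \eqref{eq:ctrl}, every network of DGUs \eqref{eq:dgu} and RL lines is asymptotically stable. From zero initial state, $|V_i(t)|\le\bar V$ at all buses and times.
\end{prop}

\begin{proof}
Substitution gives the local characteristic polynomial $(s+\Omega)^3$ and
\[
Z(s)=\frac{s}{C_t(s+\Omega)^2}\Bigl(1+\frac{2\Omega-j\omega_0}{s+\Omega}\Bigr).
\]
The peak-to-peak gains of $1/(s+\Omega)$, of $s/(s+\Omega)$, of the bracket and of $sy_\rho(s)$ are at most $1/\Omega$, $2$, $4$ and $1+|\rho+j\omega_0|/\rho$. By \eqref{eq:Omega}, $Z_id_i$ is bounded by $\bar V/2$, and the gains of $w_eZ_iy_{\rho_e}$, $e\ni i$, add up to at most $1/4$. So $\|ZY(s)\|_\infty\le1/2$ for $\re s\ge0$, which gives stability. The largest error $V_{\max}$ on any finite horizon satisfies $V_{\max}\le\bar V/2+V_{\max}/2$.
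\end{proof}

When a DGU is plugged in or out, \eqref{eq:Omega} changes only for that DGU and its neighbours. The required bandwidth grows like the square root of the local line strength. In practice it must remain within the range where the averaged model \eqref{eq:dgu} is valid.

\section{Case studies}\label{sec:scen}

In this section the library is passive and rotation-invariant. By Remark~\ref{rmk:passive}, all networks are stable, whatever the ratings.

\subsection{Scenario 1}

Amplification can occur in a simple feeder. Take identical DGUs on a complete binary tree of depth $n$, identical lines of weight $w$, and the same harmonic load current at every leaf. Suppose that, at this frequency,
\[
3+\frac1{w\Phi}=2^z+2^{1-z},\qquad 0<\re z<\tfrac12 .
\]
The voltages $v_h$ at depth $h$ satisfy $(2^z+2^{1-z})v_h=v_{h-1}+2v_{h+1}$ for $0<h<n$, and the root equation fixes $v_1/v_0$. With $v_0=1$, the sequence is a combination of $2^{-zh}$ and $2^{-(1-z)h}$ that does not depend on $n$. The required leaf current is therefore $O(2^{-n\re z})$, and the gain is at least $cN^{\re z}$. For instance, $1/(w\Phi)=-3+j/4$ describes a lightly damped capacitive unit on an inductive line and gives $\re z\approx0.37$.

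\subsection{Scenario 2}

We now mix several units and cables and let the lines be strong. Fix $\omega$ with $\re Z_k(j\omega)>0$ for all $k$. Taking arguments in $(-\pi/2,\pi/2)$, define
\[
\Delta=\max_{\rho,\rho'}|\arg y_\rho-\arg y_{\rho'}|,\qquad
\Theta=\max_{k,\rho}|\arg Z_k+\arg y_\rho|,\qquad
\beta=\max\Bigl\{\frac\Delta2,\ \Theta-\frac\pi2\Bigr\}.
\]

\begin{prop}\label{prop:angles}
For all ratings, $\alpha(\omega)\le\sin^2(\beta/2)$. Moreover, $\alpha(\omega)\to\sin^2(\beta/2)$ as $D_{\min}\to\infty$.
\end{prop}

\begin{proof}
Let $\delta=\arcsin(1-2/p)$. For $v\ne0$, the real derivative of $\psi$ in the direction $h$ satisfies
\[
h\,\psi'(v)[h]=\tfrac12|v|^{p-2}\bigl(p|h|^2+(p-2)(h\bar v/|v|)^2\bigr).
\]
As $h$ varies, these numbers fill the sector $|\arg|\le\delta$. Integration along a segment shows that $(a-b)(\psi(a)-\psi(b))$ lies in the same sector, which is the inequality behind \cite{LP}.

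Suppose $1/p>\sin^2(\beta/2)$, that is, $\Delta+2\delta<\pi$ and $\Theta+\delta<\pi$. Then the numbers $1/Z_k$ and $y_\rho e^{j\theta}$, $|\theta|\le\delta$, lie in an open half-plane $\{x:\re(\chi x)>0\}$. The choice $\gamma_k=\chi/Z_k$, $\pi_k=0$ solves \eqref{eq:scalar} for all ratings.

Conversely, suppose \eqref{eq:scalar} is solvable for a fixed $p$ along a sequence with $D_{\min}\to\infty$. Normalize $\max_k|\gamma_k|=1$, so that $\pi_k\to0$, and pass to a limit. Put $a=1$, $b=1-th$ and let $t\downarrow0$. The first-order terms force all $\gamma_kZ_k$ to equal one number $\chi\ne0$. The second-order terms show that the half-plane $\re(\chi x)\ge0$ contains all $y_\rho e^{j\theta}$ with $|\theta|\le\delta$. It also contains all $1/Z_k$. Hence $\Delta+2\delta\le\pi$ and $\Theta+\delta\le\pi$, that is, $1/p\ge\sin^2(\beta/2)$.

So if $1/p<\sin^2(\beta/2)$, there is no $p$-certificate for large ratings. By Proposition~\ref{prop:dual} and interpolation there is then none of higher degree, and $\alpha(\omega)\ge1/p$.
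\end{proof}

Two consequences follow from Theorem~\ref{thm:law}. First, two different cable types give $\Delta>0$ for $\omega\ne-\omega_0$. With sufficiently large ratings they cause polynomial growth, even at frequencies where all DGUs behave as resistors. Second, each $\re Z_k(j\omega)$ is a nonzero nonnegative rational function of $\omega$, so it is positive at high frequency, where $\Theta\to\pi$. Thus, for every fixed passive rotation-invariant library, $\alpha\to1/2$ as $D_{\min}\to\infty$.

\section{Conclusions}\label{sec:concl}

For finite libraries of stable linear DGUs with finite ratings and finitely many cable types, we characterized when voltage errors admit a bound at every bus that is independent of size and topology. Under uniform stability in the energy norm, we also determined the exact exponent of their growth. Both answers are local conditions on the library.

These are worst-case results, and the lower bounds use the freedom to choose topologies and line lengths within the ratings. Restricted families, such as planar networks or a catalogue of lengths fixed in advance, may have smaller exponents. We also did not treat converter saturation, delays, or feedforward of a separately measured load current. These cases are left for future work.

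\end{document}
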